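# On the Price of Predicting Popularities in Contrastive Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The NUCLR algorithm of Wang et al. (2025) stores one learned popularity per training point, and its authors ask how a network could predict these numbers instead. We determine the order of what the best predictor loses in the worst case. Let $T$ be the expected Recall@1 of the best table of popularities on the $n$ pairs to which it is fitted. We prove that some fixed function attains Recall@$k$ at least $cT\min\{1,kT\}$ on $n$ fresh pairs, with a universal constant $c>0$. The bound holds for every encoder and every continuous data distribution, and it involves neither the dimension, the temperature nor $\log n$. NUCLR's own table attains it up to a constant, so replacing the table by a function can square the Recall@1 but cannot do worse. For a well-specified model, the loss relative to NUCLR's table is at most a logarithmic factor. Even then, the table can retrieve almost every pair while no predictor retrieves more than a $1-1/e$ fraction.

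## 1 Introduction

Contrastive learning trains a similarity $E(x,y)$ so that each anchor $x_i$ prefers its partner $y_i$ to the other targets in the dataset. Wang et al. (2025) derived a correction to this objective from multiple importance sampling. Each target receives a *popularity* $\exp(\zeta_j/\tau)$, and the loss is computed from the scores $E(x_i,y_j)-\zeta_j$. Their algorithm, NUCLR, keeps the offsets $\zeta_1,\dots,\zeta_n$ in a table. They leave open how to learn a network that predicts the popularities.

A table and a predictor have different information. The entry $\zeta_j$ may depend on the whole dataset, including the anchor of $y_j$, whereas a predictor $b(y_j)$ sees only the target. **If a table retrieves well, must there be any function that retrieves well?** Counting parameters does not answer this, since the table has one parameter per pair. Nor can we argue that the table converges to a function: in some of our examples, no function reproduces its accuracy.

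Our contributions are:

- We prove that a table with Recall@1 equal to $T$ guarantees a predictor with Recall@1 at least $cT^2$. A shortlist of $k\gg1/T$ targets recovers a $1-o(1)$ fraction of the table's recall (Theorem 1).
- We show that the square is unavoidable for the exact minimizer of the NUCLR objective, at every fixed temperature (Theorem 2).
- For a well-specified model, we improve the square to a nearly linear relation, and we show that a constant gap can remain (Theorem 3).

### 1.1 Related Work

**Popularities and Sinkhorn Potentials:** The popularity equation of Wang et al. (2025) is a Sinkhorn scaling equation. Such scalings appear in contrastive learning (Shi et al., 2023), and related offsets are used to correct retrieval scores (Bogolin et al., 2022). Finite-sample bounds for Sinkhorn potentials include Stromme (2023), Belomestny (2026) and González-Sanz et al. (2026). They compare empirical with population potentials, and their constants deteriorate as the temperature decreases. Recent generalization analyses of contrastive retrieval (Li et al., 2026; Whiteley, 2026) concern scores given by a function of the pair. We know of no earlier distribution-free comparison between the recall of a table and that of a predictor.

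**Prices and Sampled Constraints:** Offsets act as prices in a matching market. Devanur and Hayes (2009) and Hsu et al. (2016) show that prices learned from sampled buyers generalize when the goods are fixed and budgets or supplies are large. In our problem each good has unit supply and the test goods are new. The closest combinatorial result is the acyclicity test of Bender and Ron (2002). It yields an ordering of a digraph whose random induced subgraphs are acyclic, with a logarithmic loss. We allow real weights, require only part of the sample to be consistent, and lose no logarithm.

**Planted Matching:** Kunisky and Niles-Weed (2022) compare joint assignment with nearest-neighbor retrieval for Gaussian data. Ding et al. (2021) locate the recovery threshold for independent edge weights. The example in Theorem 3(ii) is a paired-data version of their unweighted model.

**Proof Techniques:** Theorem 1 combines random sampling (Clarkson and Shor, 1989), sample compression for convex programs (Littlestone and Warmuth, 1986; Calafiore and Campi, 2005), and Chow's (1961) observation that a threshold set is determined by its first moments. We iterate these as in the container method (Kleitman and Winston, 1982; Balogh et al., 2015). The entropy calculation for Theorem 3 is related to those of Radhakrishnan (1997) and Bristiel and Caputo (2024).

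## 2 Preliminaries

**Notations:** Let $z_i=(x_i,y_i)$, $i\in[n]$, be i.i.d. with law $P$ on $\mathcal Z=\mathcal X\times\mathcal Y$, where $n\ge2$ and $\mathcal X,\mathcal Y$ are Borel subsets of Euclidean spaces. The law of $y_i$ is $\nu$, and $E_{ij}=E(x_i,y_j)$. The letters $c,C$ denote positive universal constants that may change between lines.

**Assumption 1.** The similarity $E:\mathcal Z\to[-1,1]$ is measurable, and $\nu$ has no atoms.**Tables and Predictors:** Under a table $\zeta\in\mathbb R^n$, the rank of pair $i$ is
$$1+\#\{j\ne i:\ E_{ij}-\zeta_j\ge E_{ii}-\zeta_i\}.$$
Let $\mathrm{Rec}_k(\zeta)$ be the fraction of pairs of rank at most $k$. We define
$$\hat T=\max_{\zeta\in\mathbb R^n}\mathrm{Rec}_1(\zeta),\qquad T=\mathbb E\hat T,\qquad R_k=\sup_{b}\ \mathbb E\,\mathrm{Rec}_k\big(b(y_1),\dots,b(y_n)\big).$$
The supremum is over measurable functions $b:\mathcal Y\to\mathbb R$ fixed before the sample is drawn. Clearly $R_1\le T$.

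**The NUCLR Table:** The convex objective of Wang et al. (2025, Section 3.3) can be written as
$$\Phi(\zeta)=-\frac\tau n\sum_{i=1}^n\log\frac{\exp((E_{ii}-\zeta_i)/\tau)}{\sum_{j=1}^n\exp((E_{ij}-\zeta_j)/\tau)}.\tag{1}$$
Thus $\mathrm{Rec}_1$ is the accuracy that corresponds to this cross-entropy. By their Theorem 2, the minimizer $\zeta^*$ is unique up to an additive constant, and $q_j=\exp(\zeta^*_j/\tau)$ satisfies
$$q_j=\sum_{i=1}^n\lambda_ie^{E_{ij}/\tau},\qquad \lambda_i^{-1}=\sum_{l=1}^n e^{E_{il}/\tau}/q_l.\tag{2}$$
We write $T_\tau=\mathbb E\,\mathrm{Rec}_1(\zeta^*)$, so that $T_\tau\le T$.

## 3 Replacing the Table by a Predictor

### 3.1 A Finite-Sample Guarantee for Arbitrary Encoders

**Theorem 1.** Suppose that Assumption 1 holds. For every $n\ge2$ and $k\ge1$,
$$R_k\ge c\,T\min\{1,kT\},\tag{3}$$
$$R_k\ge T\big(1-C(kT)^{-1/6}\big).\tag{4}$$
Moreover, for $\delta\in(0,1)$, with probability at least $1-\delta$,
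$$\hat T\le C\sqrt{R_1}+C\,\frac{\log(1/\delta)}n.\tag{5}$$

**Remark 1.** Since $\hat T$ is a maximum over all tables, (5) covers every iterate of NUCLR, whether or not it has converged. If the encoder is selected from a finite class $\mathcal W$ using the same sample, a union bound replaces $\log(1/\delta)$ by $\log(|\mathcal W|/\delta)$. The $n$ table entries add nothing to this term.

The proof is in Appendix A. It starts from predictors of the form
$$b_f(y)=\max_{l\in A}\{E(x_l,y)-f_l\},\tag{6}$$
where $A$ is a small set of indices. This is the zero-temperature form of (2). The difficulty is that the real parameters $f_l$ depend on the entire sample. Even describing their order can cost about $\log n$ bits each. We show that the few constraints they violate can be recovered from three vectors of counts, which removes this cost.

### 3.2 Tightness for the NUCLR Objective

**Theorem 2.** Fix $\tau>0$, $\alpha\in(0,1]$ and $k\ge1$. There are instances satisfying Assumption 1, with $E$ an inner product of embeddings of norm at most one, such that as $n\to\infty$,
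$$T_\tau\ge\alpha/e-o(1),\qquad R_k\le\alpha\min\{1,k\alpha\}+o(1).$$

Hence (3) is optimal up to its constant, even with $T_\tau$ in place of $T$.

**Remark 2.** In the construction (Appendix B), an $\alpha$ fraction of the anchors are usable, and each has about $1/\alpha$ equally good candidates. Every other anchor slightly raises the popularity of its own target. The table therefore identifies the targets of usable anchors, which a function of the target cannot do. This costs the second factor of $\alpha$.

### 3.3 The Well-Specified Model

Wang et al. (2025) derive their popularities under the following assumption.

**Assumption 2.** The set $\mathcal Y$ has finite positive Lebesgue measure, and $p(y\mid x)\propto\exp(E(x,y)/\tau)$ on $\mathcal Y$.

**Theorem 3.** (i) Under Assumptions 1 and 2, for every $n\ge2$,
$$T_\tau\le e\,R_1\log(e/R_1).$$
(ii) There are instances satisfying both assumptions, with $\tau=n^{-2}$, such that $T_\tau\to1$ and $\limsup_n R_1\le1-1/e$.

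**Remark 3.** The predictor in (i) is $b(y)=\tau\log p(y)$, where $p(y)$ is the marginal density, with ties broken at random. The proof (Appendix C) applies to every table computed without knowing the pairing. In (ii), the marginal density is constant, so all variation in the learned popularities comes from the sample.

## 4 Conclusion

A table of popularities can always be replaced by a function, at a worst-case price of squaring the Recall@1 up to a constant. This price is attained by NUCLR, and it is much smaller for a well-specified model.

Theorem 1 is an existence result. Its predictors combine (6) with a rule for discarding targets that depends on $P$, and we do not give an efficient training procedure. We have not optimized the constants or the exponent in (4). It remains open whether the logarithm in Theorem 3(i) can be removed, and whether $T\to1$ forces $\liminf R_1\ge1-1/e$ for arbitrary encoders.

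## References

- J. Balogh, R. Morris, W. Samotij. Independent sets in hypergraphs. *J. Amer. Math. Soc.*, 2015.
- D. Belomestny. Uniform statistical convergence of empirical Sinkhorn potentials with exponential and polynomial dependence on the regularization parameter. arXiv:2608.29152, 2026.
- M. Bender, D. Ron. Testing properties of directed graphs: acyclicity and connectivity. *Random Struct. Algorithms*, 2002.
- S.-V. Bogolin, I. Croitoru, H. Jin, Y. Liu, S. Albanie. Cross modal retrieval with querybank normalisation. *CVPR*, 2022.
- A. Bristiel, P. Caputo. Entropy inequalities for random walks and permutations. *Ann. Inst. H. Poincaré Probab. Statist.*, 2024.
- G. Calafiore, M. Campi. Uncertain convex programs: randomized solutions and confidence levels. *Math. Program.*, 2005.
- C. K. Chow. On the characterization of threshold functions. *Symp. Switching Circuit Theory and Logical Design*, 1961.
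- K. Clarkson, P. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 1989.
- N. Devanur, T. Hayes. The adwords problem: online keyword matching with budgeted bidders under random permutations. *EC*, 2009.
- J. Ding, Y. Wu, J. Xu, D. Yang. The planted matching problem: sharp threshold and infinite-order phase transition. arXiv:2103.09383, 2021.
- A. González-Sanz, M. Nutz, A. Stromme. Finite-sample bounds for regularized optimal transport. arXiv:2606.25947, 2026.
- J. Hsu, J. Morgenstern, R. Rogers, A. Roth, R. Vohra. Do prices coordinate markets? *STOC*, 2016.
- D. Kleitman, K. Winston. On the number of graphs without 4-cycles. *Discrete Math.*, 1982.
- D. Kunisky, J. Niles-Weed. Strong recovery of geometric planted matchings. *SODA*, 2022.
- Y. Li, X. Wei, T. Yang, Y. Ying. Statistical consistency and generalization of contrastive representation learning. arXiv:2605.02116, 2026.
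- N. Littlestone, M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
- J. Radhakrishnan. An entropy proof of Bregman's theorem. *J. Combin. Theory Ser. A*, 1997.
- L. Shi, G. Zhang, H. Zhen, J. Fan, J. Yan. Understanding and generalizing contrastive learning from the inverse optimal transport perspective. *ICML*, 2023.
- A. Stromme. Minimum intrinsic dimension scaling for entropic optimal transport. arXiv:2306.03398, 2023.
- B. Wang, Y. Lei, Y. Ying, T. Yang. On discriminative probabilistic modeling for self-supervised representation learning. *ICLR*, 2025.
- N. Whiteley. Similarity search generalisation in contrastive learning with InfoNCE loss. arXiv:2607.09405, 2026.

## A Proof of Theorem 1

The argument has four parts.

- Section A.1 obtains a good predictor from a large *sparse* subset of $\mathcal Z$.
- Section A.2 compresses a table to a few sample points and a short message.
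- Section A.3 uses this description to place most retrieved pairs in a sparse set.
- Section A.4 repeats that step at dyadic scales and concludes.

### A.1 Sparse Sets and Predictors

**Lemma 1.** Suppose the offsets are $b(y_j,\omega_j)\in\mathbb R\cup\{+\infty\}$, with i.i.d. seeds $\omega_j$ independent of the data. Count pairs with infinite offset as failures. Then the expected Recall@$k$ is at most $R_k$.

*Proof.* Partition $\mathcal Y$ into $L$ cells of equal $\nu$-measure, and draw one seed per cell. This changes the expected recall by at most the probability that two targets share a cell, which is at most $n^2/L$. Some fixed choice of seeds does at least as well as the average. Replace $+\infty$ by a constant tending to infinity and apply Fatou's lemma. Finally, let $L\to\infty$. ∎

Call a measurable set $U\subset\mathcal Z$ **$K$-sparse** if there is a measurable $b:\mathcal Y\to\mathbb R\cup\{+\infty\}$, finite at $y$ whenever $(x,y)\in U$, such that
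$$n\,(P\otimes\nu)\big\{((x,y),y'):\ (x,y)\in U,\ E(x,y')-b(y')\ge E(x,y)-b(y)\big\}\le K.$$
Define
$$a(K)=\sup\{\rho P(U):\ 0<\rho\le1,\ U\text{ is }(K/\rho^2)\text{-sparse}\}.$$
The whole space is $n$-sparse. The definition therefore gives, for integers $r\ge0$,
$$a(K)\ge\min\{1,\sqrt{K/n}\},\qquad P(U)\le2^ra(K)\ \text{ if $U$ is $4^rK$-sparse}.\tag{7}$$

**Lemma 2.** For every $s\in(0,1]$, we have $R_k\ge s\,a(K)-s^2K/k$.

*Proof.* Let $b$ witness that $U$ is $(K/\rho^2)$-sparse. Keep each target independently with probability $s\rho$, and give the others infinite offset. The event that $z_1\in U$ and $y_1$ is kept has probability $s\rho P(U)$. The number of other targets scoring at least as high as $y_1$, multiplied by the indicator of this event, has mean at most $(s\rho)^2K/\rho^2=s^2K$. Apply Markov's inequality and Lemma 1. ∎

It remains to prove the following bound.

**Proposition 1.** There is a universal $K_0\ge3$ with the following property. Let $K\ge K_0$ and $\varepsilon=K^{-1/4}\sqrt{\log K}$. For every $a\ge a(K)$,
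$$\Pr\big(\hat T>(1+C\varepsilon)a\big)\le\exp(-\varepsilon^2an).$$

### A.2 Compressing a Table

Fix a margin $\gamma>0$. Call $I\subset[n]$ **consistent** if some $\zeta\in\mathbb R^I$ satisfies
$$E_{ij}-\zeta_j+\gamma\le E_{ii}-\zeta_i\qquad\text{for all distinct }i,j\in I.$$
The pairs ranked first by any table form a consistent set for all sufficiently small $\gamma$. None of our bounds will depend on $\gamma$.

For a finite-valued $b$ and $z=(x,y)$, write $z\to_b y'$ if
$$E(x,y')-b(y')+\gamma>E(x,y)-b(y).$$
A **conflict** of $b$ is an ordered pair of distinct indices $(i,j)$ with $z_i\to_b y_j$.

**Lemma 3.** Let $I$ be consistent and $1\le m<|I|\le t$. There are $A\subset I$ with $|A|=m$ and $f\in\mathbb R^A$ such that the function $b_f$ in (6) has at most $t^2/m$ conflicts in $I\setminus A$.

*Proof.* Let $\zeta$ witness consistency. Put $f_i=E_{ii}-\zeta_i$ and $s_{ij}=f_i+\zeta_j-E_{ij}$, so that $s_{ij}\ge\gamma$ for $i\ne j$. For a given $A$, let $d_j=\min_{l\in A}s_{lj}$. Then $b_f(y_j)=\zeta_j-d_j$, and $(i,j)$ is a conflict exactly when
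$$s_{ij}<d_j+\gamma-d_i.$$
If $i\notin A$, then $d_i\ge\gamma$, so a conflict requires $s_{ij}<d_j$.

Choose $A$ uniformly among the $m$-subsets of $I$. For fixed $j$, order the indices $i\in I$ by $s_{ij}$. The expected number preceding the first member of $A$ is $(|I|-m)/(m+1)\le t/m$. Summing over $j$ proves the claim. ∎

For $D\subset[n]\setminus A$, the **pattern** of $f\in\mathbb R^A$ on $D$ is the pair $(\sigma,H)$. Here $\sigma(j)$ is the smallest $l\in A$ attaining the maximum in $b_f(y_j)$, and $H$ is the set of conflicts of $b_f$ in $D$. The **counts** of the pattern are the three vectors, indexed by $l\in A$,
$$\#\{j\in D:\sigma(j)=l\},\qquad\#\{(i,j)\in H:\sigma(i)=l\},\qquad\#\{(i,j)\in H:\sigma(j)=l\}.$$

**Lemma 4.** Given the points $(z_i)_{i\in A\cup D}$, a pattern is determined by its counts.

*Proof.* Let $f,f'$ have patterns $(\sigma,H),(\sigma',H')$ with equal counts. Adding a sufficiently small positive multiple of $l$ to $f_l$ makes every $\sigma(j)$ the unique maximizer. If $\sigma\ne\sigma'$, summing the resulting inequalities over $j\in D$ gives
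$$\sum_jE_{\sigma(j)j}>\sum_jE_{\sigma'(j)j},$$
because the parameter terms cancel by equality of the first counts. The same argument with $f'$ gives the reverse inequality. Hence $\sigma=\sigma'$.

Now define affine functions of $g\in\mathbb R^A$ by
$$\ell_{ij}(g)=E_{ij}-E_{ii}+\gamma+\big(E_{\sigma(i)i}-g_{\sigma(i)}\big)-\big(E_{\sigma(j)j}-g_{\sigma(j)}\big).\tag{8}$$
Then $H=\{(i,j):\ell_{ij}(f)>0\}$ and $H'=\{(i,j):\ell_{ij}(f')>0\}$, where $i\ne j$ range over $D$. By equality of the other counts,
$$\Delta=\sum_H\ell_{ij}(g)-\sum_{H'}\ell_{ij}(g)$$
does not depend on $g$. Taking $g=f$ gives $\Delta\ge0$, strictly if $H\not\subset H'$. Taking $g=f'$ gives $\Delta\le0$, strictly if $H'\not\subset H$. Thus $H=H'$. ∎

**Lemma 5.** In Lemma 3, we may replace $f$ by a vector $g$ determined by two items: the points in $A$ and in a set $D\subset I\setminus A$ with $|D|\le2m$, and three vectors in $\mathbb Z_{\ge0}^A$ whose sums are at most $2m$, $t^2/m$ and $t^2/m$.

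*Proof.* Let $(\sigma,H)$ be the pattern of $f$ on $I\setminus A$. For $D\subset I\setminus A$, let $\mathcal P_D$ be the polyhedron of vectors $g$ satisfying
$$E_{\sigma(j)j}-g_{\sigma(j)}\ge E_{lj}-g_l\qquad(j\in D,\ l\in A),$$
$$\ell_{ij}(g)\le0\qquad(i\ne j\in D,\ (i,j)\notin H).$$
It contains $f$. Let $g$ be the point of least Euclidean norm in $\mathcal P_{I\setminus A}$. The first inequalities give $b_g(y_j)=E_{\sigma(j)j}-g_{\sigma(j)}$. The second then show that all conflicts of $b_g$ in $I\setminus A$ belong to $H$.

By optimality, $-g$ is a nonnegative combination of outer normals of active inequalities. By Carathéodory's theorem for cones, at most $m$ of them suffice. Each involves at most two indices of $I\setminus A$; let $D$ collect these indices. Then $g$ is also the point of least norm in $\mathcal P_D$.

This polyhedron is determined by the points in $A$ and $D$ and the pattern of $f$ on $D$. By Lemma 4, the counts of that pattern suffice. ∎

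### A.3 Constructing a Sparse Container

**Lemma 6.** Fix a set $U$ with $P(U)\le u$, where $u>0$, an integer $t\ge1$ and $\eta\in(0,1]$. Put $m=\lceil\eta^2t\rceil$ and $\kappa=u/(\eta^4t)$. To each tuple $(z_i)_{i\in B}$ with $|B|\le4m$, we can associate a list of at most $(e/\eta)^{Cm}$ sets, all $n\kappa$-sparse, with the following property.

If $I$ is consistent, $|I|\le t$ and $z_i\in U$ for all $i\in I$, then there are $B\subset I$ with $|B|\le4m$ and a set $U'$ in the list of $(z_i)_{i\in B}$ such that
$$\#\{i\in I\setminus B:\ z_i\notin U'\}\le2\eta t.$$

*Proof.* Include the empty set in every list. If $|I|\le m$, take $B=I$. Otherwise take $A,D,g$ from Lemma 5 and set $b=b_g$. There are at most $t/\eta^2$ conflicts in $I\setminus A$.

Call $j\in I\setminus A$ *light* if it is the second index of at most $\eta^{-3}$ of these conflicts. At most $\eta t$ indices of $I\setminus A$ are not light.

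Start with $W=U$ and $F=\emptyset$. While some light $j$ satisfies $P\{z\in W:z\to_b y_j\}>\kappa$, remove this set from $W$ and add $j$ to $F$. The process stops with $|F|\le u/\kappa=\eta^4t$ and
$$W=\{z\in U:\ z\not\to_b y_j\text{ for all }j\in F\}.$$
Define
$$V=\big\{y':P\{z\in W:z\to_b y'\}\le\kappa\big\},\qquad U'=W\cap(\mathcal X\times V).$$
The function equal to $b$ on $V$ and to $+\infty$ elsewhere witnesses that $U'$ is $n\kappa$-sparse. This is true for any $b$ and $F$.

Let $B=A\cup D\cup F$, so $|B|\le4m$. Every light $j$ has $y_j\in V$. Since the members of $F$ are light, at most $\eta^{-3}|F|\le\eta t$ indices $i\in I\setminus B$ have $z_i\notin W$. So at most $2\eta t$ indices of $I\setminus B$ are missed.

Given $(z_i)_{i\in B}$, the set $U'$ is determined by a message consisting of the subsets $A,D,F\subset B$ and the three count vectors. The list contains the set decoded from each message, with unrealizable messages decoded as the empty set. Its length is at most
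$$1+2^{12m}\binom{3m}{m}\binom{\lfloor t^2/m\rfloor+m}{m}^{2}\le(e/\eta)^{Cm}.$$
The decoded vector $g$ is a semialgebraic function of finitely many entries $E_{ij}$, so the construction is measurable. ∎

### A.4 Iterating over Scales

*Proof of Proposition 1.* We may assume $a<1$. Then (7) gives $a^2n\ge K$. Put $t=\lceil2an\rceil\le3an$. Let $N(U)$ be the largest size, capped at $t$, of a consistent set whose points all lie in $U$. Define
$$G(u)=\sup_{P(U)\le u}\log\mathbb E\,e^{\varepsilon N(U)}.$$
Since $N(U)$ is at most the number of sample points in $U$, and $\varepsilon\le1$,
$$G(a)\le an(e^\varepsilon-1)\le an(\varepsilon+\varepsilon^2).\tag{9}$$

For an integer $r\ge1$ with $2^{r-1}a<1$, apply Lemma 6 with
$$u=2^ra,\qquad\eta=\eta_r=(2^{r-1}K)^{-1/4}.$$
We have $nu\le2^{r-1}t$, and hence $n\kappa\le4^{r-1}K$. By (7), every set in every list has measure at most $2^{r-1}a$. Also,
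$$\eta^2t\ge2an\sqrt{a/K}\ge2\sqrt{K/a}\ge1,$$
so $m\le2\eta^2t$.

Write $N_{-B}$ for $N$ computed on the indices outside $B$. Subsets of consistent sets are consistent, so for $P(U)\le u$ Lemma 6 gives
$$e^{\varepsilon N(U)}\le e^{\varepsilon(4m+2\eta t)}\sum_{|B|\le4m}\mathbf 1\{z_i\in U\ \forall i\in B\}\sum_{U'\in\mathrm{list}(B)}e^{\varepsilon N_{-B}(U')}.$$
Conditionally on $(z_i)_{i\in B}$, the list is fixed and the remaining points are i.i.d. Adding points cannot decrease $N$. Each term of the inner sum therefore has conditional mean at most $\exp G(2^{r-1}a)$.

Since $nu/m\le2^{r-1}\eta^{-2}\le\eta^{-6}$, the expected number of sets $B$ that contribute is at most
$$\sum_{l\le4m}\frac{(nu)^l}{l!}\le\Big(e\max\Big\{1,\frac{nu}{4m}\Big\}\Big)^{4m}\le(e/\eta)^{Cm}.$$
Consequently,
$$G(2^ra)\le G(2^{r-1}a)+Ct\big(\varepsilon\eta_r+\eta_r^2\log(e/\eta_r)\big).$$
The increments sum to at most $Ct(\varepsilon K^{-1/4}+K^{-1/2}\log K)\le C\varepsilon^2an$. Iterating until $2^ra\ge1$ and using (9), we obtain
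$$\log\mathbb E\,e^{\varepsilon N(\mathcal Z)}\le an(\varepsilon+C_1\varepsilon^2)$$
for a universal $C_1$. Markov's inequality gives
$$\Pr\big(N(\mathcal Z)>(1+(C_1+1)\varepsilon)an\big)\le e^{-\varepsilon^2an}.$$

Choose $K_0$ so that $(C_1+1)\varepsilon<1$ for all $K\ge K_0$. The cap $t$ then does not affect this event. As $\gamma\downarrow0$ the events increase, and their union contains $\{\hat T>(1+(C_1+1)\varepsilon)a\}$. ∎

*Proof of Theorem 1.* For $K_0\le K\le n$, integrating Proposition 1 over $a$ gives
$$T\le(1+C\varepsilon)\big(a(K)+1/(\varepsilon^2n)\big).$$
By (7), $1/(\varepsilon^2n)\le\sqrt K/n\le a(K)/\sqrt K\le\varepsilon a(K)$. Hence
$$T\le(1+C\varepsilon)\,a(K).\tag{10}$$
This also holds for $K>n$, where $a(K)=1$.

For (3), take $K=K_0$ and $s=\min\{1,k\,a(K_0)/(2K_0)\}$ in Lemma 2. Then $R_k\ge s\,a(K_0)/2$, and (10) gives the claim.

For (4), take $K=(kT)^{4/5}$ and $s=1$. If $K<K_0$, the claim is trivial for large $C$. Otherwise,
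$$R_k\ge T(1-C\varepsilon)-T(kT)^{-1/5},\qquad\varepsilon\le C(kT)^{-1/6}.$$

For (5), the choice of $s$ made for (3), with $k=1$, gives $a(K_0)\le\sqrt{4K_0R_1}$. Apply Proposition 1 with $K=K_0$ and $a=\max\{a(K_0),\log(1/\delta)/(\varepsilon^2n)\}$. ∎

## B Proof of Theorem 2

**Construction.** Let $Q=\lceil\alpha n\rceil$. Divide $\mathcal Y=[0,1)$ into equal intervals labeled by a *class* $g\in[Q]$ and a *name* $s\in[n^3]$. Draw $y$ uniformly. Its anchor records the label $(g,s)$ and an independent flag, which is *usable* with probability $\alpha$. For a target $y'$ with label $(g',s')$, set
$$3E(x,y')=\begin{cases}\mathbf 1\{g'=g\},&x\text{ usable},\\ \mathbf 1\{g'\ne g\}+\tfrac12\mathbf 1\{(g',s')=(g,s)\},&\text{otherwise}.\end{cases}$$
For orthonormal vectors $e_0,e_g,e_{g,s}$, the right side is the inner product of $e_0+e_{g'}+e_{g',s'}$ with $e_g$ or with $e_0-e_g+\frac12e_{g,s}$. The product of the norms is less than 3, so $E$ has the required form.

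With probability $1-o(1)$, all sampled names are distinct and each class contains at most $\sqrt n$ targets. We work on this event.

**The NUCLR table.** Since $0\le E\le1$, the weights in (2) satisfy $\max_i\lambda_i\le e^{1/\tau}\min_i\lambda_i$. Any two columns of $(E_{ij})$ differ in at most $2\sqrt n$ rows. Thus $q_j/q_{j'}=1+o(1)$ uniformly, and $|\zeta^*_j-\zeta^*_{j'}|<1/3$ for large $n$. A usable anchor therefore ranks its own class above all other classes.

Suppose $i$ is the only usable pair in its class, and let $j$ be another pair in that class. Columns $i$ and $j$ agree except in row $j$, where $E_{jj}>E_{ji}$. By (2), $\zeta_j^*>\zeta_i^*$. Hence pair $i$ has rank one, and
$$T_\tau\ge\alpha(1-\alpha/Q)^{n-1}-o(1)=\alpha/e-o(1).$$

**Predictors.** Fix $b$. A usable pair $i$ has rank at most $k$ only if fewer than $k$ other targets in its class have offset at most $b(y_i)$. At most $\min\{n,kQ\}$ indices satisfy this condition, which does not depend on the flags. Usable pairs thus contribute at most $\alpha\min\{1,kQ/n\}$ to the expected recall.

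For any other pair $i$, every target in a different class with offset at most $b(y_i)$ scores higher than $y_i$. Rank at most $k$ therefore requires fewer than $k+\sqrt n$ other targets to have offset at most $b(y_i)$. Only $O(k+\sqrt n)$ indices satisfy this. Hence $R_k\le\alpha\min\{1,k\alpha\}+o(1)$. ∎

## C Proof of Theorem 3

### C.1 The Nearly Linear Bound

Put $\xi(x,y)=p(y\mid x)/p(y)$. For $m\le n$, draw $m$ pairs and shuffle the targets uniformly into a list $\tilde y$. Let $\pi(i)$ be the position of $y_i$. The posterior of $\pi(i)$ given $(x_i,\tilde y)$ is
$$A_{ij}=\frac{\xi(x_i,\tilde y_j)}{\sum_l\xi(x_i,\tilde y_l)}.$$
Let $\bar A_{ij}$ be its posterior given $\tilde y$ and all the anchors. Define
$$r_m=\mathbb E\max_jA_{1j},\qquad\bar r_m=\mathbb E\max_j\bar A_{1j},\qquad r=r_n.$$
Let $h_m$ and $\bar h_m$ be the expected entropies of $A_{1\cdot}$ and $\bar A_{1\cdot}$. We use three facts.

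- By (2), the NUCLR table does not depend on the pairing, so $T_\tau\le\bar r_n$. Also $\bar r_n\le\bar r_m$, because additional pairs can be simulated.
- The predictor $\tau\log p(y)$ ranks targets by $\xi$. Adding vanishing noise and applying Lemma 1 gives $r\le R_1$.
- We have $mr_m=\mathbb E\max_{j\le m}\xi(x,y_j)$ with $x,y_1,\dots,y_m$ independent. Hence $r_m\le\min\{1,nr/m\}$.

The variational formula for relative entropy, applied to the indicator of a maximizer of $\bar A_{1\cdot}$, gives
$$\max_j\bar A_{1j}\le\mathrm{KL}(\bar A_{1\cdot}\|A_{1\cdot})+(e-1)\max_jA_{1j}.$$
The expected relative entropy is $h_m-\bar h_m$. Averaging over $m$ and using $\int_0^1\min\{1,r/s\}\,ds=r\log(e/r)$, we get
$$T_\tau\le\frac1n\sum_{m=1}^n(h_m-\bar h_m)+(e-1)\,r\log(e/r).\tag{11}$$

Revealing $n-m$ matches leaves an independent instance of size $m$. By the chain rule, $\sum_m\bar h_m$ is the conditional entropy of $\pi$ in the instance of size $n$. The posterior of $\pi$ is $\prod_iA_{i\pi(i)}/\operatorname{per}A$, where $\operatorname{per}$ is the permanent. Hence
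$$\sum_m\bar h_m=nh_n+\mathbb E\log\operatorname{per}A.$$
Given $\tilde y$, the quantity $(n^n/n!)\operatorname{per}A$ is the ratio of the joint density of the anchors to the product of their marginal densities. Its expected logarithm is nonnegative, so
$$\sum_m\bar h_m\ge nh_n+\sum_m\log(m/n).\tag{12}$$

On the other hand, Jensen's inequality, exchangeability of $y_2,\dots,y_n$, and $\mathbb EA_{1\pi(1)}\le r$ give
$$h_m-h_n=\mathbb E\log\frac{\sum_{j\le m}\xi(x_1,y_j)}{\sum_{j\le n}\xi(x_1,y_j)}\le\log\Big(r+(1-r)\frac{m-1}{n-1}\Big)\le\log\Big(r+(1-r)\frac mn\Big).$$
We may assume $r<1$, since otherwise the claim is trivial. Together with (12), this yields
$$\frac1n\sum_m(h_m-\bar h_m)\le\int_0^1\log\Big(1-r+\frac rs\Big)ds=\frac{r\log(1/r)}{1-r}\le r\log(e/r).$$
Substitute this into (11). Since $r\log(e/r)$ increases on $(0,1]$ and $r\le R_1$, part (i) follows. ∎

### C.2 The Constant Gap

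Divide $\mathcal Y=[0,1)$ into $L=n^3$ equal cells. Let $\mathcal X=\{0,1\}^L$, and let $E(x,y)$ be the coordinate of $x$ indexed by the cell of $y$. Put $\tau=n^{-2}$ and $\theta=(1-n^{-1/2})/n$, and define
$$P(dx,dy)\propto e^{E(x,y)/\tau}\,\mathrm{Ber}(\theta)^{\otimes L}(dx)\,dy.$$
Both assumptions hold, and $y$ is uniform. Given $y$, the coordinates of $x$ are independent. The one indexed by its cell equals 1 with probability $1-o(1/n)$, and the others are $\mathrm{Ber}(\theta)$.

Up to total variation $o(1)$, the matrix $(E_{ij})$ therefore has unit diagonal and i.i.d. $\mathrm{Ber}(\theta)$ entries elsewhere, independently of the targets. Draw an edge $i\to j$ when $i\ne j$ and $E_{ij}=1$.

**The NUCLR table.** The expected number of vertices on directed cycles is at most $\sum_{l\ge2}(n\theta)^l\le\sqrt n$. Order the strongly connected components topologically. This gives a table $\zeta\in[0,1/2]^n$ that is constant on each component and increases by at least $1/(2n)$ along every edge between components.

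Under this table, every partner has maximal score in its row, so each negative log-probability in (1) is at most $\log n$. For a vertex on no cycle, the partner wins by at least $1/(2n)$, and that term is at most $ne^{-n/2}$. Hence
$$\Phi(\zeta^*)/\tau\le\Phi(\zeta)/\tau\to0\qquad\text{in probability}.$$
Each pair of rank greater than one contributes at least $(\log2)/n$ to $\Phi(\zeta^*)/\tau$. Thus $T_\tau\to1$.

**Predictors.** Fix $b$ and sort the targets by increasing offset. The pair in position $l$ has rank one only if it has no edge to the preceding $l-1$ targets. Therefore
$$R_1\le\frac1n\sum_{l=1}^n(1-\theta)^{l-1}+o(1)=1-\frac1e+o(1).\qquad∎$$
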